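# One Constant-Size Sample for All Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sato, Yamada and Kashima proved that the embedding of a node under one given $L$-layer graph neural network (GNN) can be estimated to error $\varepsilon$ with $\tilde O(\varepsilon^{-2L})$ queries, whatever the size of the graph. We prove a stronger guarantee with an exponent that does not grow with $L$. A single sample, drawn before the network is known, approximates the embedding under *all* norm-bounded $L$-layer GNNs at once. Its size does not depend on the widths, the feature dimension or the number of parameters. For smooth activations such as tanh, $O(\varepsilon^{-2}\log\frac1\delta)$ queries suffice with confidence $1-\delta$, for embeddings and for gradients. This is the cost of estimating one mean. For ReLU, the complexity is $\tilde\Theta(\varepsilon^{-4})$. In general, for activations of Hölder smoothness $s\ge1$ and every $L\ge2$, the optimal exponent is $\max\{2,4/s\}$. The sampler is non-adaptive, and the lower bounds hold for all adaptive algorithms.

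## 1 Introduction

Neighbor sampling [12] is a standard way to run a GNN on a graph that is too large to read. Sato, Yamada and Kashima [21] gave it a worst-case guarantee. For a given $L$-layer network with Lipschitz message and update functions, they estimate the embedding of a node to error $\varepsilon$, with probability $1-\delta$, using

$$O\Big(\varepsilon^{-2L}\big(\log\tfrac1\varepsilon+\log\tfrac1\delta\big)^{L-1}\log\tfrac1\delta\Big)\tag{1}$$

queries. They showed that the dependence on $\varepsilon$ is optimal for $L=1$ and left $L\ge2$ open.

This theorem has three limitations. The exponent grows with the depth, the constant grows with the width, and the network must be fixed before the sample is drawn. The last one matters whenever access to the graph is the expensive step. Suppose that we crawl part of the Web once, then train and compare many models on the stored pages. The model we finally choose depends on the crawl, so (1) does not apply to it. A union bound over the parameters repairs this, but multiplies the cost by their number.

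We remove the three limitations together. We construct one sample, and from it an estimate $\hat z(f)$ of the embedding $z_v(f)$ for each network $f$, such that

$$\Pr\Big[\sup_f\|\hat z(f)-z_v(f)\|>\varepsilon\Big]\le\delta .$$

The supremum ranges over all widths, all weights of bounded norm, and all activations of smoothness $s$.

**Contributions:**

- For $s>2$, we show that $O(\varepsilon^{-2}\log\frac1\delta)$ queries suffice at every fixed depth. For $s>3$, the same sample gives all gradients.
- For $1\le s\le2$, we show that $\tilde O(\varepsilon^{-4/s}+\varepsilon^{-2}\log\frac1\delta)$ queries suffice.
- We prove matching lower bounds for every $L\ge2$. They match up to a constant for $s>2$, and up to a power of $\log\frac1\varepsilon$ otherwise.

**Table 1.** Queries for fixed $L\ge2$ and constant $\delta$.

| Activation | One network [21] | All networks (Thm. 2) | Lower bound for all networks (Thm. 5) |
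|---|---|---|---|
| ReLU ($s=1$) | $\tilde O(\varepsilon^{-2L})$ | $\tilde O(\varepsilon^{-4})$ | $\Omega(\varepsilon^{-4})$ |
| $1<s\le2$ | $\tilde O(\varepsilon^{-2L})$ | $\tilde O(\varepsilon^{-4/s})$ | $\Omega(\varepsilon^{-4/s})$ |
| $s>2$ (e.g. tanh, GELU) | $\tilde O(\varepsilon^{-2L})$ | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |

## 2 Related Work

### 2.1 Graph Neural Networks

We use the message passing framework [10] and the query model of [21]. That paper also shows that max pooling, output normalization, ReLU gradients, and GCNs with unbounded degree ratios admit no constant-time approximation. We therefore exclude these cases. Coreset methods such as [8] also aim at one small graph for many models, but they select it with access to the whole graph.

### 2.2 Nested Expectations

A GNN embedding is a repeatedly nested expectation in the sense of Rainforth et al. [20]. Multilevel Monte Carlo [9] and its randomized antithetic form [4] reduce the cost of estimating such quantities. For one fixed integrand and fixed depth, Syed and Wang [24] obtain cost $O(\varepsilon^{-2})$ with bounded second derivatives, and any exponent above $2$ in the Lipschitz case. Sun, Wang and Blanchet [23] give a version with a deterministic schedule. Şen, Hu and Kuhn [22] treat vector-valued integrands and optimization. See also [2] for many nestings and [19] for sharp rates with one nesting.

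An exponent near $2$ for *one* network is thus a consequence of known methods, and we do not claim it as new. Our sampler is a variant of these antithetic estimators.

The uniform guarantees that we know in this literature use a net of the parameter set. For example, with one nesting and $p$ parameters, Hu, Chen and He [13] use $\tilde O(p\varepsilon^{-4})$ samples in the Lipschitz case and $\tilde O(p\varepsilon^{-3})$ in the smooth case. A net combined with a multilevel estimator gives $\tilde O(p\varepsilon^{-2})$ (Proposition 4). Our main results have no factor $p$, and they show that the exponent then depends on the smoothness.

### 2.3 Uniform Convergence

Width-independent Rademacher bounds for feedforward networks go back to [1, 11]. The rescaling of neurons that we use for non-homogeneous activations appears in [18, 26]. Lemma 7 is a coordinatewise variant of the chain rules of Maurer [17] and of Chu and Raginsky [7], who also use the Bednorz–Latała theorem [3]. The uniform median-of-means step is due to Lugosi and Mendelson [16]. The new part of our analysis is Lemmas 13 and 14, which bound the Rademacher complexity of the *multilevel corrections* at a rate that survives any fixed number of layers.

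## 3 Background

### 3.1 Notations

The input is a finite graph, directed or undirected. Each node $v$ has a nonempty neighbor set $\mathcal N(v)$ of size $\deg(v)$. Node features $x_v$ and edge features $e_{vu}$ have arbitrary finite dimension. Unmarked norms are Euclidean. Throughout, $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log\frac1\varepsilon$.

Write $s\ge1$ as $\nu+\alpha$, with $\nu$ an integer and $0<\alpha\le1$. Let $\Sigma_s(B)$ be the set of functions $\sigma:\mathbb R\to\mathbb R$ such that

$$\sigma(0)=0,\qquad |\sigma^{(i)}|\le B\ \ (1\le i\le\nu),\qquad |\sigma^{(\nu)}(y)-\sigma^{(\nu)}(y')|\le B|y-y'|^\alpha .$$

All of them are $B$-Lipschitz.

### 3.2 Node Embedding Model

A network $f$ consists of message functions $M_l$ and update functions $U_l$. Starting from $z_v^{(0)}=x_v$, it computes

$$h_v^{(l)}=\frac1{\deg(v)}\sum_{u\in\mathcal N(v)}M_l(z_v^{(l-1)},z_u^{(l-1)},e_{vu}),\qquad z_v^{(l)}=U_l(z_v^{(l-1)},h_v^{(l)}),$$

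and outputs $z_v(f)=z_v^{(L)}$. Our $M_l$ corresponds to $\deg(v)M_{lvu}$ in [21]. Fix $L$, $s$, $B\ge2$ and $H\ge2$.

**Assumption 1.** $\|x_v\|\le B$ and $\|e_{vu}\|\le B$.

**Assumption 2.** Each $M_l$ and $U_l$ is computed from its arguments in at most $H$ steps. A step applies one of the following to vectors already available:

- (a) concatenation of two vectors;
- (b) an affine map $y\mapsto Vy+b$ with $\|V\|_{\rm op},\|b\|\le B$;
- (c) a dense layer $y\mapsto(\sigma_i(\langle w_i,y\rangle+b_i))_i$, where $w_i$ are the rows of a matrix $W$, $\|W\|_F,\|b\|\le B$, and $\sigma_i\in\Sigma_s(B)$;
- (d) the product of a scalar and a vector.

Let $\mathcal M_s$ be the class of all such networks. Widths are unrestricted, and each neuron may have its own activation. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $L,H,B,s$ and may change from line to line.

### 3.3 Examples of Models

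**Activations.** ReLU has $s=1$ and ELU has $s=2$. For tanh and GELU, any $s$ is allowed. The same holds for the sigmoid after subtracting $1/2$. Step (b) adds this constant back when $B\ge\frac12\sqrt{\text{width}}$, which is the norm of the layer's output at zero.

**GraphSAGE-GCN and GraphSAGE-mean** [12]. The message is $z_u$. The update is a dense layer applied to $h_v$ or to $[z_v,h_v]$.

**GCNs** [14]. Under the bounded degree ratio assumed in [21], treat $\sqrt{\deg(v)/\deg(u)}$ as an edge feature and multiply $z_u$ by it.

**GATs** [27]. The message is $[\phi,\phi z_u]$, where $\phi$ is the exponential of the attention score. The update divides the second average by the first. Exact scores are bounded, so the exponential and the reciprocal may be replaced by smooth bounded functions that agree with them on the relevant compact intervals. With LeakyReLU scores, $s=1$.

### 3.4 Problem Formulation

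A query returns the degree of a node, its $i$-th neighbor, or the feature vector of a node or edge. An algorithm receives $v,\varepsilon,\delta$, but no network. After making its queries, it outputs a map $f\mapsto\hat z(f)$. It is *simultaneously $(\varepsilon,\delta)$-accurate* on a class $\mathcal M$ if every input satisfying Assumption 1 has

$$\Pr\Big[\sup_{f\in\mathcal M}\|\hat z(f)-z_v(f)\|>\varepsilon\Big]\le\delta .$$

Let $Q_s(\varepsilon,\delta)$ be the least worst-case number of queries of such an algorithm for $\mathcal M_s$.

## 4 Main Results

### 4.1 Simultaneous Embedding Approximation

A *node sample* $\omega$ has a location $v$, a height $l$ and a level $k$. The height is the number of layers it serves, and the level controls its accuracy. Put $\pi_k=(k+1)^{-2}$.

> **Algorithm 1.** $\mathrm{Sample}(l,k,v)$. Every call uses fresh randomness.
>
> 1. If $k\ge1$, call $\mathrm{Sample}(l,k-1,v)$ twice. Store the results as the *halves* $\omega',\omega''$.
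> 2. If $l=0$, store $x_v$.
> 3. If $l\ge1$, draw and store $\xi\sim\mathrm{Bernoulli}(\pi_k)$. If $\xi=1$, draw $u$ uniformly from $\mathcal N(v)$ and store $\zeta=(e_{vu},\omega_v,\omega_u)$, where $\omega_v=\mathrm{Sample}(l-1,k,v)$ and $\omega_u=\mathrm{Sample}(l-1,k,u)$.

Given $u$, we call $\zeta$ an *edge sample* of level $k$ at the location $(v,u)$. Its halves are $(e_{vu},\omega_v',\omega_u')$ and $(e_{vu},\omega_v'',\omega_u'')$. For both types of sample, the halves are independent samples of level $k-1$ at the same location.

For a function $X$ of samples of either type, define

$$\mathsf SX(\omega)=\frac{X(\omega')+X(\omega'')}2,\qquad \mathsf DX(\omega)=\frac{X(\omega')-X(\omega'')}2,\qquad \Delta X=X-\mathsf SX,$$

with $\mathsf SX=\mathsf DX=0$ at level $0$. For a function $X$ of edge samples, define a function $\mathsf AX$ of node samples by recursion on the level:

$$\mathsf AX(\omega)=\mathsf S(\mathsf AX)(\omega)+\frac{\xi}{\pi_k}\,\Delta X(\zeta).\tag{2}$$

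The linear operator $\mathsf A$ takes the place of the average over neighbors. To run a network $f$ on a sample, put $Z^{(0)}(\omega)=x_v$ and

$$P_l(\zeta)=Z^{(l-1)}(\omega_v),\qquad F_l(\zeta)=M_l\big(Z^{(l-1)}(\omega_v),Z^{(l-1)}(\omega_u),e_{vu}\big),\qquad Z^{(l)}=U_l(\mathsf AP_l,\mathsf AF_l).$$

Write $Z_f=Z^{(L)}$. Computing it takes a bounded number of evaluations of $M_l$ and $U_l$ per recursive call of Algorithm 1. The sampler itself uses neither $f$ nor $s$.

**Theorem 1.** *Let $N=4^k$ with $k\ge1$, and let $\bar Z_f$ be the average of $Z_f$ over $2^k$ independent outputs of $\mathrm{Sample}(L,k,v)$. These samples take $O(N)$ queries in expectation, and*

$$\mathbb E\sup_{f\in\mathcal M_s}\|\bar Z_f-z_v(f)\|\le\begin{cases}CN^{-1/2},&s>2,\\ CN^{-s/4}\log^CN,&1\le s\le2.\end{cases}$$

*Proof Sketch.* We follow the Rademacher complexity of the corrections $\Delta X$ through the network. After an activation, the correction is a second difference of that activation. When the two halves are close, it depends only weakly on their midpoint. For $s\le2$, the halves are close for each fixed network, and a truncation argument makes this sufficient. For $s>2$, they are close for all networks at once, and the contributions of the levels decay geometrically. ∎

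Complete proofs are in Section 9. A median-of-means step gives the main theorem.

**Theorem 2.** *For every fixed $L$,*

$$Q_s(\varepsilon,\delta)\le\begin{cases}C\varepsilon^{-2}\log\frac1\delta,&s>2,\\[2pt] C\big(\varepsilon^{-4/s}+\varepsilon^{-2}\log\frac1\delta\big)\log^C\frac2\varepsilon,&1\le s\le2.\end{cases}$$

*Proof Sketch.* We group the samples into blocks, each large enough for one fixed network. The Rademacher bound shows that, with high probability, most blocks are accurate for every network and every output direction. ∎

### 4.2 Simultaneous Gradient Approximation

Let $\theta$ collect the entries of the matrices and biases of $f$, and let $\partial_\theta$ denote the Jacobian.

**Theorem 3.** *If $s>3$, the average in Theorem 1 satisfies*

$$\mathbb E\sup_{f\in\mathcal M_s}\|\partial_\theta\bar Z_f-\partial_\theta z_v(f)\|_{\rm op}\le CN^{-1/2}.$$

*Moreover, $O(\varepsilon^{-2}\log\frac1\delta)$ queries suffice to estimate all these Jacobians simultaneously to error $\varepsilon$ with probability $1-\delta$.*

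For a scalar output, such as a loss, this is the Euclidean norm of the gradient. For an output of dimension $d$, the Frobenius norm is at most $\sqrt d$ times larger.

*Proof Sketch.* A directional derivative is computed by the same kinds of operations as the network, with activations of smoothness $s-1$. ∎

### 4.3 General Lipschitz Message Passing

The bound (1) also allows message and update functions with no neural structure. For completeness, we record what the usual net argument gives for our sampler in that setting.

**Proposition 4.** *Fix an architecture whose functions $M_l,U_l$ depend on $\theta\in\mathbb R^p$, $\|\theta\|\le B$, and are jointly Lipschitz on bounded sets. Then $\tilde O(\varepsilon^{-2}(p+\log\frac1\delta))$ queries suffice for simultaneous $(\varepsilon,\delta)$-accuracy over all $\theta$. The constants depend only on $L$, $B$, and the bounds and Lipschitz constants of these functions on bounded sets.*

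## 5 Inapproximability

No algorithm, adaptive or not, improves the exponents of Theorem 2.

**Theorem 5.** *Let $L\ge2$, $s\ge1$ and $\varepsilon\le1/200$. Then*

$$Q_s(\varepsilon,\delta)\ge c\big(\varepsilon^{-4/s}+\varepsilon^{-2}\log\tfrac1\delta\big).$$

*The bound holds on undirected trees. For $s=1$, it holds already for GraphSAGE-mean with ReLU and hidden width one.*

*Proof Sketch.* We hide $m$ coins of bias $\pm m^{-1/2}$ at the neighbors of $v$. A weight vector of norm one can shift every bias by $\pm m^{-1/2}$. An activation of smoothness $s\le2$ then produces a signal of size $m^{-s/2}$ from any chosen subset of the positive coins. An algorithm that answers for all weights must learn most of the coins, at a cost of order $m$ each. ∎

For ReLU, the hard networks have $O(\varepsilon^{-2})$ parameters. Hence the factor $p$ in Proposition 4 cannot be dropped.

## 6 Graph Embedding

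Suppose that a query can also return a uniformly random node. Add a node $v_0$ whose neighbors are all the original nodes, and which is not a neighbor of any of them. The original embeddings are unchanged, and one more layer at $v_0$ computes their mean.

If we store a bounded label $y_v$ on the edge $(v_0,v)$, the last message can be a loss $\ell(z_v,y_v)$. Steps (a)–(d) compute, for example, the squared and logistic losses of a scalar output. Theorem 2 with $L+1$ layers gives the following.

**Corollary 6.** *The query bounds of Theorem 2 suffice to estimate the mean embedding and the mean loss over the whole graph, simultaneously for all $f\in\mathcal M_s$. On the event of success, an $\varepsilon$-minimizer of the estimated loss over any subset of $\mathcal M_s$ is a $3\varepsilon$-minimizer of the true loss over that subset.*

## 7 Practical Implications

- One stored sample can be reused for training, model selection and inference. Choosing the model after seeing the sample does not invalidate the guarantee.
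- The size of the sample is governed by the norms of the weights and not by their number.
- The activation matters. In high dimension, simultaneous accuracy has exponent $2$ for tanh or GELU, and exponent $4$ for ReLU.
- The results count queries at fixed depth. Our constants grow rapidly with $L$, and Corollary 6 does not make the optimization problem easy. We have not run experiments.

## 8 Conclusion

At every fixed depth $L\ge2$, the query complexity of approximating all norm-bounded GNNs at once has exponent $\max\{2,4/s\}$. For $s>2$ it is exactly $\Theta(\varepsilon^{-2}\log\frac1\delta)$. The logarithmic factors for $s\le2$ and the dependence of the constants on $L$ remain open.

## 9 Proofs

### 9.1 Tools

Let $\eta_1,\eta_2,\dots$ be independent uniform signs. For a family $\mathcal X$ of real functions and fixed points $\omega_1,\dots,\omega_n$, put

$$\operatorname{Rad}(\mathcal X)=n^{-1/2}\,\mathbb E_\eta\sup_{X\in\mathcal X}\Big|\sum_i\eta_iX(\omega_i)\Big| .$$

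For a set $\Psi$ of functions, let $N(\Psi,t)$ be its covering number in the supremum norm, and put $J(\Psi)=\int_0^\infty\sqrt{\log N(\Psi,t)}\,dt$. We use the following known facts.

**(F1)** Symmetrization and contraction [15]. If the $\omega_i$ are independent, and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$, then

$$\mathbb E\sup_X\sum_i\varphi(X(\omega_i))\le\sup_X\sum_i\mathbb E\varphi(X(\omega_i))+4\sqrt n\,\mathbb E\operatorname{Rad}(\mathcal X).$$

**(F2)** Khintchine–Kahane [15]. For real $a_i$ and $q\ge2$, $\|\sum\eta_ia_i\|_{L^q}\le\sqrt q\,\|a\|$. For $a_i$ in a normed space, the $L^q$ norm of $\sum\eta_ia_i$ is at most $C_q$ times its $L^1$ norm. Deleting terms does not increase the latter.

**(F3)** Entropy of Hölder classes [6]. Let $R\ge1$ and $0<\alpha\le1$. The functions $g$ on $[-R,R]$ with $|g(0)|\le C$ and $\alpha$-Hölder constant at most $C$ have $\log N(\cdot,t)\le C'Rt^{-1/\alpha}$.

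**(F4)** Generic chaining [25]. A process with subgaussian increments in a metric $d$ on $T$ has expected oscillation at most $C\gamma_2(T,d)$. Talagrand's functional $\gamma_2$ is at most a constant times the entropy integral.

**(F5)** Bednorz–Latała [3], with the majorizing measure theorem [25]. Let $T\subset\mathbb R^n$ and $b=\mathbb E\sup_{t\in T}|\sum\eta_it_i|$. Then $T\subset T_1+T_2$ for some sets with $\sup_{t\in T_1}\|t\|_1\le Cb$ and $\gamma_2(T_2,\|\cdot\|)\le Cb$.

**Lemma 7.** *Let $\Psi$ be a set of functions $\psi:\mathbb R^3\to\mathbb R$ with $\psi(0)=0$ that are $K_j$-Lipschitz in the $j$-th argument. Then*

$$\operatorname{Rad}\big(\{\psi(X_1,X_2,X_3):\psi\in\Psi,\ X_j\in\mathcal X_j\}\big)\le C\Big(J(\Psi)+\sum_jK_j\operatorname{Rad}(\mathcal X_j)\Big).$$

*Proof.* Let $T^j$ consist of $0$ and the vectors $(X(\omega_i))_i$ for $X\in\mathcal X_j$. Put $b_j=\sqrt n\operatorname{Rad}(\mathcal X_j)$, and decompose $T^j\subset T_1^j+T_2^j$ by (F5). Replacing each $t^j\in T^j$ by its component in $T_2^j$ changes

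$$\sum_i\eta_i\psi(t^1_i,t^2_i,t^3_i)$$

by at most $C\sum K_jb_j$.

On $\Psi\times T_2^1\times T_2^2\times T_2^3$, this process is subgaussian in the metric $\sqrt n\|\psi-\tilde\psi\|_\infty+\sum K_j\|t^j-\tilde t^j\|$. Taking products of admissible partitions shows that $\gamma_2$ of the product is at most $C$ times the sum over its four factors. By (F4), the expected oscillation is at most $C(\sqrt nJ(\Psi)+\sum K_jb_j)$.

Finally, $0\in T^j$, so each $T_2^j$ contains a point of $\ell_1$ norm at most $Cb_j$. At these points the process has absolute value at most $C\sum K_jb_j$. ∎

**Lemma 8.** *$\mathrm{Sample}(L,k,v)$ makes at most $C2^k$ queries in expectation, and at most $C(k+1)^L2^k$ in the worst case.*

*Proof.* Each call makes a bounded number of queries itself. The expected number $n(l,k)$ of calls satisfies $n(0,k)<2^{k+1}$ and

$$n(l,k)=1+2n(l,k-1)+2\pi_kn(l-1,k),\qquad n(l,-1)=0.$$

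Hence $2^{-k}n(l,k)\le2+2\sum_{j\le k}\pi_j2^{-j}n(l-1,j)$. Induct on $l$, using $\sum\pi_j<2$. For the worst case, replace $\pi_j$ by $1$. ∎

### 9.2 Reduction to Scalar Families

We consider families of real functions of samples of one type and height, defined at all levels and locations. A family is *$s$-admissible* if it is built by at most $C$ applications of the following rules.

- **(R0)** Take $\{1\}$, or $\{\langle a,x_v\rangle:\|a\|\le1\}$ at height $0$, or $\{\langle a,e_{vu}\rangle:\|a\|\le1\}$ on edge samples.
- **(R1)** Form all finite sums $\sum a_iX_i$ with $X_i\in\mathcal X\cup\mathcal Y$ and $\sum|a_i|\le C$.
- **(R2)** Pass to edge samples by $\zeta\mapsto X(\omega_v)$, or by $\zeta\mapsto X(\omega_u)$.
- **(R3)** Form $\{\mathsf AX:X\in\mathcal X\}$.
- **(R4)** Form $\{\sigma(X):X\in\mathcal X,\ \sigma\in\Sigma_s(C)\}$.
- **(R5)** Form $\{X^2:X\in\mathcal X\}$.

Each member $X$ comes with a formula. Replacing $\mathsf A$ in it by the true average over neighbors gives the *exact value* $X^*$ at each location. By induction, $|X^*|\le C$.

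We say that $\mathcal X$ *covers* a vector-valued function $Y$ if it contains $\langle a,Y\rangle$ for every $\|a\|\le1$.

**Lemma 9.** *One $s$-admissible family covers $Z_f$ for all $f\in\mathcal M_s$, with exact values $\langle a,z_v(f)\rangle$. If $s>3$, one $(s-1)$-admissible family covers $(\partial_\theta Z_f)\dot\theta$ for all $f$ and all $\|\dot\theta\|\le1$, with exact values $\langle a,(\partial_\theta z_v(f))\dot\theta\rangle$.*

*Proof.* Suppose that $\mathcal X\ni1$ covers the vectors available so far. Steps (a) and (b) are handled by (R1). Step (d) is handled by (R1) and (R5), since $4XY=(X+Y)^2-(X-Y)^2$.

For step (c), put $t_i=\|w_i\|+|b_i|\le2B$. Neurons with $t_i=0$ output zero and can be omitted. The function $\tilde\sigma_i(y)=\sigma_i(t_iy)/t_i$ lies in $\Sigma_s(C)$, and

$$\sum_ia_i\sigma_i(\langle w_i,Y\rangle+b_i)=\sum_ia_it_i\,\tilde\sigma_i\Big(\frac{\langle w_i,Y\rangle+b_i}{t_i}\Big).$$

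By Cauchy–Schwarz, $\sum|a_i|t_i\le2B$. So (R1), (R4) and (R1) cover the output, whatever its width.

By (R1), we can unite $\mathcal X$ with the four resulting families, which covers every possible next step. Rules (R2) and (R3) pass between node and edge samples. After $L$ layers this proves the first claim, since all the identities also hold for exact values.

For the second claim, we also cover the directional derivative $\dot Y$ of every vector $Y$. Note that $\Sigma_s(B)\subset\Sigma_{s-1}(C)$ and that $\mathsf A$ commutes with differentiation. Steps (a), (b) and (d) are handled as before, using the product rule. For step (c), the derivative of the displayed sum is

$$\sum_ia_i\,\sigma_i'(\langle w_i,Y\rangle+b_i)\,\big(\langle\dot w_i,Y\rangle+\dot b_i+\langle w_i,\dot Y\rangle\big).$$

Here $\sigma_i'-\sigma_i'(0)\in\Sigma_{s-1}(B)$. Normalize the last factor by $\|\dot w_i\|+|\dot b_i|+\|w_i\|$. The sum becomes a combination of products of members of an admissible family, with absolute coefficients summing to at most $2+B$. ∎

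### 9.3 Basic Estimates

Repeated halving splits a sample $\omega$ of level $k$ into $2^{k-j}$ independent samples $\omega_{j,i}$ of level $j$. Iterating $X=\mathsf SX+\Delta X$ gives

$$X(\omega)=\sum_{j=0}^k2^{j-k}\sum_{i=1}^{2^{k-j}}\Delta X(\omega_{j,i}).\tag{3}$$

Aggregation and activation act on the corrections by

$$\Delta(\mathsf AX)(\omega)=\xi\pi_k^{-1}\Delta X(\zeta),\qquad \Delta(\sigma(X))=\Phi_\sigma(\mathsf SX,\mathsf DX,\Delta X),\tag{4}$$

where

$$\Phi_\sigma(y,d,r)=\sigma(y+r)-\tfrac12\sigma(y+d)-\tfrac12\sigma(y-d).$$

The function $\Phi_\sigma$ is linear in $\sigma$, and

$$|\Phi_\sigma(y,d,r)|\le\operatorname{Lip}(\sigma)\,(|d|+|r|).\tag{5}$$

In (5), the Lipschitz constant may be taken on any interval containing $y\pm d$ and $y+r$.

**Squares.** Fix a smooth compactly supported $g$ with $g(y)=y^2$ on $[-1,1]$. For $R\ge1$, the function $\sigma_R(y)=Rg(y/R)$ lies in $\Sigma_s(C)$, and $y^2=R\sigma_R(y)$ on $[-R,R]$. Suppose that $|X|\le R$ on all samples of level at most $k$. Then each level-$k$ bound for (R4) in Lemmas 10 and 12–14 gives the same bound for (R5), multiplied by $R$. We always have $R=C(k+1)^C$, and each of these lemmas absorbs such a factor. We therefore omit (R5) from their proofs.

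**Lemma 10.** *For an admissible $\mathcal X$ and any fixed samples $\omega_1,\dots,\omega_n$ of level $k$, we have $\operatorname{Rad}(\mathcal X)\le C(k+1)^C$. The same bound holds for $\mathsf S\mathcal X$, $\mathsf D\mathcal X$ and $\Delta\mathcal X$. In particular, $|X|\le C(k+1)^C$.*

*Proof.* The later statements follow from the first by the triangle inequality and by taking $n=1$. We prove the first by induction over the rules.

For (R0), use $\mathbb E\|\sum\eta_ix_i\|\le B\sqrt n$. Rule (R1) gives at most $C(\operatorname{Rad}(\mathcal X)+\operatorname{Rad}(\mathcal Y))$, and (R2) is immediate.

For (R3), expand $\mathsf AX$ by (3) and (4), and apply the triangle inequality over the positions $(j,i)$. Terms with $\xi=0$ vanish. The total is at most $\sum_{j\le k}\pi_j^{-1}C(j+1)^C$.

For (R4), all arguments lie in $[-R,R]$ with $R=C(k+1)^C$. Apply Lemma 7 to the activations composed with clipping to this interval. They are $C$-Lipschitz, and $J\le CR$ by (F3). ∎

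Let $\|Y\|_{k,q}$ be the largest $L^q$ norm of $Y(\omega)$ over all locations, for a random sample $\omega$ of level $k$. Let $\rho_{k,n,q}(\mathcal Y)$ be the largest $L^q$ norm of $\operatorname{Rad}(\mathcal Y)$ for $n$ independent samples of level $k$, whose locations are arbitrary and may differ.

**Lemma 11.** *We have*

$$\|\mathsf DX\|_{k,q}\le\sqrt{2q}\sum_{j<k}2^{(j-k)/2}\|\Delta X\|_{j,q}\qquad(q\ge2),$$

$$\rho_{k,n,q}(\mathsf D\mathcal X)\le C_q\sum_{j<k}2^{(j-k)/2}\rho_{j,\,n2^{k-1-j},\,q}(\Delta\mathcal X)\qquad(q\ge1).$$

*Proof.* Applying (3) to both halves gives

$$\mathsf DX(\omega)=\sum_{j<k}2^{j-k}\sum_{i=1}^{2^{k-1-j}}\big(\Delta X(\omega'_{j,i})-\Delta X(\omega''_{j,i})\big).$$

Use the triangle inequality over $j$. For fixed $j$, the pairs $(\omega'_{j,i},\omega''_{j,i})$ are independent, and each is exchangeable. So we may multiply the differences by independent signs. The first bound follows from (F2) and Minkowski's inequality.

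For the second, bound the $L^q$ norm of $\operatorname{Rad}$ by the joint $L^q$ norm over signs and samples. For fixed $j$, there are $n2^{k-1-j}$ independent exchangeable pairs. Give each an independent sign, which absorbs the original sign. Separate the primed terms from the doubly primed ones, and apply Kahane's inequality conditionally on the samples. The normalization contributes $2^{j-k}\cdot2\cdot2^{(k-1-j)/2}=\sqrt2\,2^{(j-k)/2}$. ∎

**Linear rules.** The next three lemmas bound $\|\Delta X\|_{k,q}$ or $\rho_{k,n,q}(\Delta\mathcal X)$ by induction over the rules. Rules (R0)–(R3) are treated in the same way each time.

- In (R0), $\Delta X=0$ for $k\ge1$. Level $0$ is covered by Lemma 10.
- Rules (R1) and (R2) commute with $\Delta$ and cost a constant factor.
- Rule (R3) costs a factor $\pi_k^{-1}=(k+1)^2$. To see this, imagine that $\zeta$ is drawn even when $\xi=0$, and condition on the coins and the chosen neighbors. The $\zeta$'s are then independent edge samples at fixed locations. Now use (4) and the last part of (F2).

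Thus only (R4) needs an argument.

**Lemma 12.** *For every member $X$ of an admissible family and every $q\ge2$,*

$$\|\Delta X\|_{k,q}+\|\mathsf DX\|_{k,q}\le(Cq(k+1))^C2^{-k/2}.$$

*Proof.* By Lemma 11, the bound for $\Delta X$ at all levels implies the bound for $\mathsf DX$. By (4) and (5), the two together imply the bound for $\Delta(\sigma(X))$. ∎

### 9.4 Rademacher Complexity of the Corrections

Let $[y]_t$ denote $y$ clipped to $[-t,t]$. Let $R=C(k+1)^C\ge1$ be the bound of Lemma 10 for $\mathcal X$. For thresholds $\tau'\le\tau$, put

$$\psi_\sigma(y,d,r)=\Phi_\sigma([y]_R,[d]_\tau,[r]_{\tau'}),\qquad\Psi=\{\psi_\sigma:\sigma\in\Sigma_s(C)\}.$$

These functions are $C$-Lipschitz in $r$. Let $K_1$ and $K_2$ bound their Lipschitz constants in $y$ and $d$. By Lemmas 7 and 10,

$$\operatorname{Rad}\big(\{\psi_\sigma(\mathsf SX,\mathsf DX,\Delta X)\}\big)\le C\big(J(\Psi)+K_1R+K_2\operatorname{Rad}(\mathsf D\mathcal X)+\operatorname{Rad}(\Delta\mathcal X)\big).\tag{6}$$

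**Lemma 13.** *Let $1\le s\le2$, let $\mathcal X$ be $s$-admissible, and put $\Lambda=2+k+\log_2n$. Then*

$$\rho_{k,n,1}(\Delta\mathcal X)+\rho_{k,n,1}(\mathsf D\mathcal X)\le C\Lambda^C2^{-k(s-1)/2}.\tag{7}$$

*Proof.* By Lemma 11, the bound for $\Delta\mathcal X$ implies the bound for $\mathsf D\mathcal X$. Indeed, $2^{(j-k)/2}2^{-j(s-1)/2}\le2^{-k(s-1)/2}$ for $j\le k$, and replacing $(k,n)$ by $(j,n2^{k-1-j})$ does not increase $\Lambda$.

Assume (7) for $\mathcal X$ and consider (R4). By Lemma 12 with $q=\Lambda$, we can choose $\tau=\tau'=C\Lambda^C2^{-k/2}$ so that every $Y\in\mathsf D\mathcal X\cup\Delta\mathcal X$ has $\|Y\|_{k,\Lambda}\le\tau/2$. Then

$$\mathbb E(|Y|-\tau)_+\le\tau^{1-\Lambda}\,\mathbb E|Y|^\Lambda\le\tau2^{-\Lambda}\le\tau/n .$$

*The clipping error.* We have

$$|\Delta(\sigma(X))-\psi_\sigma(\mathsf SX,\mathsf DX,\Delta X)|\le C(|\mathsf DX|-\tau)_++C(|\Delta X|-\tau)_+ .$$

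Sum over the $n$ samples, take the supremum, and apply (F1) with $\varphi(y)=(|y|-\tau)_+$. The clipping error contributes at most

$$C\big(\tau+\rho_{k,n,1}(\mathsf D\mathcal X)+\rho_{k,n,1}(\Delta\mathcal X)\big)$$

to the expectation of $\operatorname{Rad}$. This is within (7).

*The clipped part.* We use (6) with $K_2=C$ and $K_1=C\tau^{s-1}$. For $s=1$, this value of $K_1$ is immediate. For $s>1$, it follows from the Hölder continuity of $\sigma'$ and

$$\partial_y\Phi_\sigma=\sigma'(y+r)-\tfrac12\sigma'(y+d)-\tfrac12\sigma'(y-d).\tag{8}$$

It remains to bound $J(\Psi)$. Only the values of $\sigma$ on $[-R',R']$ matter, where $R'=R+\tau\le C\Lambda^C$. The supremum norms of activations below are taken on this interval. By (5), $\Psi$ has diameter at most $C\tau$.

If $s\le3/2$, use $\|\psi_\sigma-\psi_{\tilde\sigma}\|_\infty\le2\|\sigma-\tilde\sigma\|_\infty$ and (F3) with $\alpha=1$. This gives

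$$J(\Psi)\le C\int_0^{C\tau}\sqrt{R'/t}\,dt\le C\sqrt{R'\tau}\le C\Lambda^C2^{-k/4}.$$

If $s>3/2$, use $\|\psi_\sigma-\psi_{\tilde\sigma}\|_\infty\le2\tau\|\sigma'-\tilde\sigma'\|_\infty$, which follows from (5). Apply (F3) to the derivatives, with $\alpha=s-1>1/2$. This gives

$$J(\Psi)\le C\tau\sqrt{R'}\int_0^Ct^{-1/(2\alpha)}\,dt\le C\Lambda^C2^{-k/2}.$$

In both cases, every term of (6) has expectation within (7). ∎

**Lemma 14.** *Let $s>2$ and let $\mathcal X$ be $s$-admissible. There is a constant $\beta\in(1/2,1]$ such that, for all $k$, $n$ and $q\ge1$,*

$$\rho_{k,n,q}(\Delta\mathcal X)\le C_q2^{-\beta k},\qquad\rho_{k,n,q}(\mathsf D\mathcal X)\le C_q2^{-k/2}.$$

*Proof.* We may assume $s\le3$ and $q\ge2$. The first bound implies the second by Lemma 11, because $\sum_j2^{(1/2-\beta)j}<\infty$. A factor polynomial in $k+1$ in the first bound is absorbed by lowering $\beta$ slightly. This deals with every rule except (R4).

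Assume both bounds for $\mathcal X$. For a small $\mu>0$, put

$$\tau=2^{-(1/2-\mu)k},\qquad\tau'=2^{-(\beta-\mu)k}.$$

Call a sample *typical* if $\sup_X|\mathsf DX|\le\tau$ and $\sup_X|\Delta X|\le\tau'$. For $n=1$, $\operatorname{Rad}$ is the supremum of the absolute values. So the hypothesis and Markov's inequality show that, for every $A$, a sample is atypical with probability at most $C_A2^{-Ak}$.

*Atypical samples.* Let $\phi$ be their fraction among the $n$ samples. By Lemma 10, they contribute at most $C(k+1)^C\sqrt\phi$ to $\operatorname{Rad}(\{\Delta(\sigma(X))\})$. Also $\mathbb E\phi^{q/2}\le\mathbb E\phi\le C_A2^{-Ak}$. With $A=2q$, this contribution has $L^q$ norm at most $C_q2^{-k}$.

*Typical samples.* Clipping does not affect them. By the last part of (F2), they contribute at most the left side of (6).

Since $\sigma''$ is bounded and $(s-2)$-Hölder, (8) gives $K_1\le C(\tau'+\tau^{s-1})$. Also $|\partial_d\Phi_\sigma|=\frac12|\sigma'(y+d)-\sigma'(y-d)|$, so $K_2\le C\tau$.

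By Taylor's theorem, $\Psi$ has diameter at most $C(\tau'+\tau^2)$. By (5), and (F3) for the Lipschitz functions $\sigma'$, we have $\log N(\Psi,t)\le CR\tau/t$. Hence $J(\Psi)\le C\sqrt{R\tau(\tau'+\tau^2)}$.

The right side of (6) therefore has $L^q$ norm at most

$$C_q(k+1)^C\Big(\sqrt{\tau(\tau'+\tau^2)}+\tau'+\tau^{s-1}+\tau2^{-k/2}+2^{-\beta k}\Big).$$

At $\mu=0$, the five terms decay as $2^{-\kappa k}$ with

$$\kappa=\tfrac14+\tfrac\beta2,\qquad\beta,\qquad\tfrac{s-1}2,\qquad1,\qquad\beta,$$

respectively. All five exponents exceed $1/2$. They still do for a small $\mu>0$ that does not depend on $q$. This proves the first bound for the new family, with a new $\beta>1/2$. ∎

### 9.5 Upper Bounds

Put $\bar s=\min\{s,2\}$. Let $\lambda_k=C(k+1)^C$ if $s\le2$, and $\lambda_k=C$ if $s>2$, with $C$ large enough. Put $\gamma_k=\lambda_k2^{-k\bar s/2}$.

**Lemma 15.** *Let $\mathcal X$ be $s$-admissible, and let $\omega,\omega_i,\tilde\omega_i$ be independent samples of level $k$ at one location. Then:*

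1. $\operatorname{Var}X(\omega)\le\lambda_k^22^{-k}$ *for all $X\in\mathcal X$.*
2. $|\mathbb EX(\omega)-X^*|\le\gamma_k$ *for all $X\in\mathcal X$.*
3. $\mathbb E\sup_X\big|\frac1n\sum_{i\le n}(X(\omega_i)-X(\tilde\omega_i))\big|\le\gamma_k$ *for all $n\ge2^k$.*

*Proof.* The pair $(\omega_i,\tilde\omega_i)$ is distributed as the halves of a sample of level $k+1$. Thus $\operatorname{Var}X(\omega)\le2\|\mathsf DX\|_{k+1,2}^2$. Part 1 follows from Lemma 12 if $s\le2$, and from Lemma 14 with $n=1$ if $s>2$.

By symmetry, the left side of part 3 is at most $2n^{-1/2}\rho_{k+1,n,1}(\mathsf D\mathcal X)$. Apply Lemma 13 or 14. In the first case, use that $(3+k+\log_2n)^Cn^{-1/2}\le C'(k+1)^C2^{-k/2}$ for $n\ge2^k$.

We prove part 2 at all locations by induction over the rules. It is clear for (R0)–(R2). By (3), the mean of a function at level $k$ is the sum of the means of its corrections at levels $0,\dots,k$. With (4), this shows that the mean of $\mathsf AX$ at $v$ is the average over $u\in\mathcal N(v)$ of the mean of $X$ at $(v,u)$. So (R3) does not increase the largest bias.

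For (R4), the Lipschitz condition (if $s=1$) or Taylor's theorem at $\mathbb EX$ (if $s>1$) gives

$$|\mathbb E\sigma(X)-\sigma(X^*)|\le C(\operatorname{Var}X)^{\bar s/2}+C|\mathbb EX-X^*| .$$

For (R5), we have $|\mathbb EX^2-(X^*)^2|\le\operatorname{Var}X+|\mathbb EX-X^*|\,|\mathbb EX+X^*|$, and the last factor is bounded. Part 1 completes the induction in both cases. ∎

**Proof of Theorem 1.** Lemma 8 gives the cost. Apply Lemma 15 to the family of Lemma 9, with $n=2^k$. By Jensen's inequality and part 3, $\mathbb E\sup_f\|\bar Z_f-\mathbb EZ_f\|\le\gamma_k$. By part 2, the bias is at most $\gamma_k$ for every $f$. Finally, $2^{-k\bar s/2}=N^{-\bar s/4}$. ∎

**Proof of Theorem 2.** Take the least $k$ with $42\gamma_k\le\varepsilon$. Then $k=O(\log\frac1\varepsilon)$ and $2^{k\bar s}\le C\lambda_k^2\varepsilon^{-2}$. Draw $m$ blocks of $n$ samples of level $k$ at $v$, where

$$n=\lceil2^{k(\bar s-1)}\rceil,\qquad m=\lceil2^{k(2-\bar s)}+C\log\tfrac1\delta\rceil .$$

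*Accuracy.* Let $\mathcal X$ be the family of Lemma 9. Let $\bar X_b$ be the average of $X$ over block $b$, and put $W_b=\bar X_b-\mathbb EX$. Part 1 of Lemma 15 gives $\mathbb E|W_b|\le\gamma_k$. Since $mn\ge2^k$, part 3, Jensen's inequality and symmetry give

$$\mathbb E\sup_X\Big|\frac1m\sum_b\eta_bW_b\Big|\le\gamma_k .$$

Put

$$T=\sup_X\frac1m\sum_b\min\Big\{1,\frac{|W_b|}{20\gamma_k}\Big\}.$$

By (F1), $\mathbb ET\le(1+4)/20=1/4$. Changing one block changes $T$ by at most $1/m$. The bounded differences inequality [5] gives $\Pr[T\ge1/2]\le e^{-m/8}\le\delta/2$.

Suppose that $T<1/2$. Then, for every $X$, more than half of the blocks have $|W_b|<20\gamma_k$. So the median of the $\bar X_b$ is within $21\gamma_k$ of $X^*$. Let $\bar Z_{f,b}$ be the block averages of $Z_f$, and define

$$\hat z(f)\in\arg\min_z\ \sup_{\|a\|\le1}\big|\langle a,z\rangle-\operatorname{median}_b\langle a,\bar Z_{f,b}\rangle\big| .$$

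This needs no further queries, and for a scalar output it is the ordinary median. The objective is at most $21\gamma_k$ at $z_v(f)$. Hence $\|\hat z(f)-z_v(f)\|\le42\gamma_k\le\varepsilon$ for every $f$.

*Cost.* We have $mn2^k\le C(4^k+2^{k\bar s}\log\frac1\delta)$. For $s\le2$, the worst-case bound of Lemma 8 finishes the proof.

For $s>2$, we have $n=2^k$ and $mn2^k=O(\varepsilon^{-2}\log\frac1\delta)$. Stop and output zero if the number of queries would exceed the expectation bound of Lemma 8 by $mn2^k$. By Hoeffding's inequality, this has probability at most

$$\exp\big(-c\,m2^k/(k+1)^{2L}\big)\le e^{-c'm}\le\delta/2.\qquad∎$$

**Proof of Theorem 3.** Repeat the last two proofs with the second family of Lemma 9, which is admissible with smoothness $s-1>2$. Replace the functionals $\langle a,z\rangle$ of a vector by the functionals $\langle a,G\dot\theta\rangle$ of a matrix $G$. Their supremum over $\|a\|,\|\dot\theta\|\le1$ is $\|G\|_{\rm op}$. ∎

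**Proof of Proposition 4.** The exact arguments of $M_l$ and $U_l$ lie in fixed balls. Compose these functions with the projections onto the balls. They become bounded and globally Lipschitz, and the exact embeddings are unchanged.

Fix $\theta$. For a $K$-Lipschitz map $F$ and a vector-valued $Y$, we have $\|\Delta F(Y)\|\le K(\|\Delta Y\|+\|\mathsf DY\|)$ at levels $k\ge1$. The first bound of Lemma 11 holds for vectors when $q=2$, by orthogonality. So the proof of Lemma 12 shows that every intermediate vector satisfies

$$\mathbb E\|Y-\mathbb EY\|^2\le C(k+1)^C2^{-k}.$$

The operator $\mathsf A$ does not increase the bias, and $\|\mathbb EF(Y)-F(Y^*)\|\le K\,\mathbb E\|Y-Y^*\|$. By induction, $\mathbb E\|Z_\theta-z_v(\theta)\|\le C(k+1)^C2^{-k/2}$. Choose $k$ with $2^k=\tilde O(\varepsilon^{-2})$ so that this is at most $\varepsilon/24$.

By (3) and (4), the absolute coefficients of $\mathsf A$ sum to at most $2(k+1)^3$. Hence $Z_\theta(\omega)$ and $z_v(\theta)$ are $C(k+1)^C$-Lipschitz in $\theta$. Take a net of the parameter ball such that rounding to it changes each of them by at most $\varepsilon/12$. Its logarithmic size is $O(p\log\frac1\varepsilon)$.

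Draw $C(p\log\frac1\varepsilon+\log\frac1\delta)$ samples. At a net point, each has error at most $\varepsilon/6$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability $1-\delta$, for every $\theta$ more than half of the values $Z_\theta(\omega_i)$ are within $\varepsilon/3$ of $z_v(\theta)$. Output a value that is within $2\varepsilon/3$ of more than half of the values. Its error is at most $\varepsilon$. Lemma 8 gives the cost. ∎

### 9.6 Lower Bound

**Proof of Theorem 5.** We use Assouad's method [28]. For $t\le1/2$, the relative entropy between random signs with means $t$ and $-t$ is $t\log\frac{1+t}{1-t}\le3t^2$.

*The term $\varepsilon^{-4/s}$.* For $s>2$ it is dominated by the other term, so let $s\le2$. Put

$$m=\lfloor4(200\varepsilon)^{-2/s}\rfloor\ge4,\qquad t=m^{-1/2},\qquad\kappa=(2t)^s\ge200\varepsilon .$$

The root $v$ has children $u_1,\dots,u_m$, and each $u_i$ has $T$ leaves. Let $g_0,\dots,g_m$ be orthonormal vectors. Set $x_v=0$ and $x_{u_i}=g_i$, and let all edge features be zero. Draw independent uniform signs $a_i$. Give the leaves of $u_i$ independent features $\pm g_0$ with mean $ta_ig_0$. Let $P=\{i:a_i=1\}$.

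Let $\sigma(y)$ be $0$ for $y\le0$, $y^s$ on $[0,1]$, and $1+s(y-1)$ for $y\ge1$. Then $\sigma\in\Sigma_s(2)$. For $S\subset\{1,\dots,m\}$, define the unit vector

$$w_S=t\sum_{i\in S}g_i-t\sum_{i\in\{1,\dots,m\}\setminus S}g_i .$$

The network $f_S$ has messages $M_l=z_u$ and updates

$$U_1(z,h)=\sigma(\langle w_S,z\rangle+\langle g_0,h\rangle),\qquad U_2(z,h)=h,\qquad U_l(z,h)=z\quad(l\ge3).$$

It belongs to $\mathcal M_s$. For $s=1$, $\sigma$ is ReLU and all later values are nonnegative, so $f_S$ is a GraphSAGE-mean network with ReLU.

For large $T$, with probability at least $0.99$, we have $|\langle g_0,h^{(1)}_{u_i}\rangle-ta_i|\le\kappa/400$ for every $i$. In that case $|z_v(f_S)-\kappa|S\cap P|/m|\le\kappa/200$ for every $S$. So, with probability at least $0.65$, a simultaneously accurate algorithm satisfies

$$\Big|\hat z(f_S)-\kappa\frac{|S\cap P|}m\Big|\le\frac\kappa{100}\qquad\text{for all }S.\tag{9}$$

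Let $\hat P$ be a set that satisfies (9) in place of $P$, or the empty set if there is none. When (9) holds, the choices $S=P\setminus\hat P$ and $S=\hat P\setminus P$ show that each of these sets has at most $m/50$ elements. Thus the signs $\hat a_i$ defined by $\hat P$ satisfy

$$\frac1m\sum_i\Pr[\hat a_i=a_i]\ge0.65\cdot0.96>0.62 .$$

Suppose that the algorithm makes at most $Q$ queries, and reads the features of $Q_i$ distinct leaves of $u_i$. Consider the joint law of its transcript, its internal randomness and the other signs, under $a_i=1$ and under $a_i=-1$. Only the first query to each leaf of $u_i$ contributes to their relative entropy. By the chain rule, this is at most $3t^2\,\mathbb E[Q_i\mid a_i=1]\le6t^2\,\mathbb EQ_i$. Pinsker's inequality gives

$$\Pr[\hat a_i=a_i]\le\tfrac12+\tfrac12\sqrt{3t^2\,\mathbb EQ_i}.$$

Average over $i$, and use concavity and $\sum Q_i\le Q$. We get $0.62\le\frac12+\sqrt{3Q}/(2m)$. Hence $Q\ge m^2/60\ge c\,\varepsilon^{-4/s}$.

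*The term $\varepsilon^{-2}\log\frac1\delta$.* Use the same tree with $m=1$ and leaf mean $2\varepsilon a_1g_0$. Replace the first update by $\langle g_1,z\rangle+\langle g_0,h\rangle$. The identity activation lies in every $\Sigma_s(B)$, and ReLU gives the same value at $u_1$.

As $T\to\infty$, the output converges in probability to $1+2\varepsilon a_1$. So, for large $T$, the algorithm determines $a_1$ with error probability at most $\delta'=1.1\delta$ under either sign. The chain rule and the data processing inequality give

$$12\varepsilon^2Q\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}\ge c\log\frac1\delta .$$

The larger of the two lower bounds is at least half of their sum. ∎
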